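# Order Determination of Large Dimensional Dynamic Factor Models with Many Factors and Long Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_t=\sum_{j=0}^q\Lambda_jf_{t-j}+e_t$, $t=1,\dots,T$, be a dynamic factor model with $k$ factors and $n\gtrsim T$ series. We ask how large $k$ and $q$ may be if they are to be determined from the data. We answer this for random loadings that are uncorrelated across lags and whose variances do not increase with the lag. When the factors carry a fixed share of the variance and $k\le cT$, the boundary is
$$k^3(q+1)^2\asymp nT^2 .$$
Below a small multiple of this boundary, $k$ is found exactly by counting the positive outliers of the displacement of the $T\times T$ Gram matrix on a frequency band. With a polylogarithmic margin, $q$ is also found exactly and the span of the factor paths is estimated consistently. Above a large multiple of the boundary, there are models with $k$ and $k+1$ factors whose total variation distance tends to zero. For $n\asymp T$, the number $k(q+1)$ of static factors may therefore be of order $Tq^{1/3}$, far above both dimensions of the panel. The corresponding boundary for weak factors is also obtained.

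## 1. Introduction

Suppose that $n$ time series follow the dynamic $k$-factor model with lag $q$,
$$R_t=\sum_{j=0}^q\Lambda_jf_{t-j}+e_t,\qquad t=1,\dots,T,\tag{1.1}$$
with $n\times k$ loading matrices $\Lambda_j$, factors $f_t$ and noise $e_t$. Write $p=q+1$ and $R=(R_1,\dots,R_T)$. The problem is to find the integers $k$ and $q$ from $R$.

Bai, Wang, Xue and Harding (2015) treat this problem for fixed orders and $n/T\to c$. They estimate the number $kp$ of static factors from the sample covariance matrix. They then separate $k$ from $q$ by counting outliers of symmetrized auto-cross covariance matrices, whose null spectrum was described by Jin et al. (2014) and Wang et al. (2015). The present paper lets both orders grow and asks where order determination stops being possible.

The methods known to us stop at or before $kp\approx T$. The procedures of Bai and Ng (2007), Amengual and Watson (2007), Li, Wang and Yao (2017) and Tieplova and Loubaton (2021) rest on a static or state space of small dimension. Li, Li and Shi (2017) let the static dimension grow, but keep it below $n$ and $T$. Subspace methods for blind deconvolution (van der Veen et al., 1997) also need a rank deficiency. Frequency domain methods (Hallin and Liška, 2007; Onatski, 2009) need more than $k$ Fourier frequencies on which the transfer function is nearly constant, and this again means $kp\lesssim T$.

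We show that one can go polynomially further, and we find how far. Fix $K\ge2$; all other quantities may depend on $T$. Call a random vector $x$ *$K$-sub-Gaussian* if $\|u'x\|_{\psi_2}\le K\|u'x\|_{L^2}$ for all $u$. Assume:

**(a)** The coordinates of $f_t$, $t\in\mathbb Z$, are independent real variables with mean 0, variance 1 and $\psi_2$-norm at most $K$.

**(b)** Let $\lambda_{ij}'$ be the $i$th row of $\Lambda_j$. The real vectors $(\lambda_{i0}',\dots,\lambda_{iq}',e_{i1},\dots,e_{iT})$, $i\le n$, are i.i.d., centred, $K$-sub-Gaussian and independent of the factors. Moreover $E\lambda_{ij}\lambda_{ih}'=\delta_{jh}\Sigma_j$ and $E\lambda_{ij}e_{it}=0$. The covariance matrix $\Omega$ of $(e_{i1},\dots,e_{iT})$ is Toeplitz, and we put $\sigma^2=\|\Omega\|$.

**(c)** The matrices $D_j=\Sigma_{j-1}-\Sigma_j$, $1\le j\le p$, with $\Sigma_p=0$, are nonnegative definite. For some $s>0$, we have $\sum_j\|D_j\|\le Ks$ and $\Sigma_j\ge sI_k$ for $0\le j<p/K$.

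**(d)** $n\ge T/K$, $p\le T/2$ and $1\le k\le T$.

None of $k,q,s,\Sigma_j,\Omega$ is known, and the noise may be serially correlated. The simplest example has i.i.d. loadings of variance $s$. This is the simulation design of Bai et al. (2015), once its common mean is removed by differencing pairs of series. Loadings that are uncorrelated across lags also form the uncorrelated scattering model of Bello (1963).

Define
$$\bar k=k+\log T,\qquad v=\sigma^2+\bar kps,\qquad m_0=\bar k+\frac Tp,\qquad \mathcal S=\frac{nT^2s^2}{v^2m_0}.\tag{1.2}$$
The results are as follows.

- If $\mathcal S$ and $T/k$ exceed a constant, then $k$ can be determined exactly (Theorem 4.1).
- If they exceed a power of $\log T$, then the span of the factor paths can be estimated consistently. The lag $q$ can be determined exactly, provided the last loading is not negligible (Theorem 5.1).
- If $\mathcal S$ is below a constant, the noise carries a fixed share of the variance and $k\ge T^\eta$, then no estimator can determine $k$, even when $q$ and $\sigma$ are known (Theorem 6.1).

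All estimators take polynomial time. For pervasive factors, that is $\sigma^2\lesssim kps$, the boundary becomes $k^3p^2\asymp nT^2$ (Corollary 7.1). For instance, if $n=T$ and $q=T^{3/4}$, then order $T^{1/2}$ factors can be counted, whereas $kp<T$ allows only $T^{1/4}$. Some restriction on the loadings is necessary for this: if their variances rise smoothly from zero, then $k$ cannot be determined once $kp\ge T^{1+\eta}$ (Proposition 7.2).

To describe the method, let $Z$ be the cyclic shift, $(Zx)_t=x_{t+1}$, and define the $T\times T$ matrices
$$\hat G=\frac1nR'R,\qquad \hat Y=\hat G-Z'\hat GZ .$$
When $kp>T$, the factors produce no low rank part in $\hat G$. In $\hat Y$, however, the sum over lags telescopes and the stationary noise cancels. Apart from one edge coordinate, the conditional mean of $\hat Y$ has at most $k$ positive eigenvalues. On a band of $m\gtrsim m_0$ Fourier frequencies it has exactly $k$, each of order $sm$. On the same band $Z$ is within $O(m/T)$ of a scalar, so the sampling error is damped by the factor $m/T$. Comparing these two sizes gives (1.2).

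The operation $G\mapsto G-Z'GZ$ is the displacement of Kailath, Kung and Morf (1979). The merging of bands in Section 5 follows the pattern of hierarchical singular value decompositions (Himpe et al., 2018). Matching power sums is a standard route to lower bounds for support size and rank; see Wu and Yang (2019) and Fanizza et al. (2026). Our lower bound concerns, in effect, a Wishart matrix seen through a band-shaped mask. Brennan, Bresler and Huang (2021) study when masked Wishart matrices are close to Gaussian ones. We instead compare two such laws directly, through a resolvent identity, the U-statistics of Hoeffding (1948) and the isometry of Bargmann (1961).

Section 2 lists the results that we quote, and Section 3 studies $\hat Y$ on a band. Sections 4 and 5 estimate $k$ and $q$. Section 6 proves the lower bound, and Section 7 treats pervasive factors. Technical lemmas are proved in the Appendix.

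We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $'$ for the transpose and $^*$ for the adjoint. The compression of a matrix $X$ to a subspace $\mathcal V$ is $X|_{\mathcal V}$, and $\mu_i(X)$ is the $i$th largest eigenvalue. Positive constants $c,C$ depend only on $K$ unless stated otherwise. All statements hold for $T$ larger than a number depending only on the fixed constants.

## 2. Some known results

**Lemma 2.1** (Hanson–Wright inequality; Rudelson and Vershynin (2013)). *Let $x$ have independent centred coordinates with $\psi_2$-norm at most $K$. For any real matrix $X$ and $y>0$,*
$$P(|x'Xx-Ex'Xx|>y)\le2\exp\{-c\min(y^2/\|X\|_F^2,\ y/\|X\|)\}.$$

**Lemma 2.2** (Theorem 9 of Koltchinskii and Lounici (2017)). *Let $x_1,\dots,x_n$ be i.i.d. centred $K$-sub-Gaussian vectors with covariance $\Gamma$. Let $y\ge1$ and $\tau=\operatorname{tr}\Gamma+y\|\Gamma\|$. With probability at least $1-e^{-y}$,*
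$$\Big\|\frac1n\sum_ix_ix_i'-\Gamma\Big\|\le C\Big(\sqrt{\|\Gamma\|\tau/n}+\tau/n\Big).$$

**Lemma 2.3** (Theorem 3.1 of Bandeira and van Handel (2016), with Gaussian concentration). *Let $X=(b_{ij}g_{ij})$ have at most $N$ rows and columns, where the $g_{ij}$ are independent standard real or complex Gaussians. If all rows and columns of $(b_{ij})$ have norm at most $\beta$, then for $w\ge1$,*
$$(E\|X\|^w)^{1/w}\le C\Big(\beta+\max_{i,j}|b_{ij}|\sqrt{w+\log N}\Big).$$

We also use the inequalities of Weyl and Davis–Kahan, and three elementary facts. Let $H\ge0$. For orthogonal subspaces $\mathcal U$ and $\mathcal V$,
$$\|H|_{\mathcal U\oplus\mathcal V}\|\le\|H|_{\mathcal U}\|+\|H|_{\mathcal V}\|.\tag{2.1}$$
If $\mathcal V\subset\mathcal E$ have projectors $P$ and $Q$, then $QHQ-PHP=(Q-P)HQ+PH(Q-P)$, so
$$\|QHQ-PHP\|\le2\|H|_{\mathcal E}\|^{1/2}\|H|_{\mathcal E\ominus\mathcal V}\|^{1/2}.\tag{2.2}$$
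Finally, if a block matrix $X$ has at most three nonzero blocks in each block row and block column, then
$$\|X\|\le3\max_{I,I'}\|X_{II'}\|.\tag{2.3}$$

## 3. The displacement matrix on a frequency band

Put $F_j=(f_{1-j},\dots,f_{T-j})'$. Given the factors, the rows of $R$ are i.i.d., centred and $K$-sub-Gaussian, with covariance
$$G=\Omega+\sum_{j=0}^qF_j\Sigma_jF_j' .$$
Let $x,y\in\mathbb C^T$ have $x_1=y_1=0$. Then $F_j'Zx=F_{j+1}'x$. Since $\Omega$ is Toeplitz, also $(Zx)^*\Omega Zy=x^*\Omega y$. Hence $x^*(G-Z'GZ)y=x^*Yy$, where
$$Y=Y_+-Y_-,\qquad Y_+=F_0\Sigma_0F_0',\qquad Y_-=\sum_{j=1}^pF_jD_jF_j'.\tag{3.1}$$
Both $Y_+$ and $Y_-$ are nonnegative definite, and $Y_+$ has rank at most $k$. Write $H=Y_++Y_-$.

A *band* is a set $B$ of consecutive integers in $\{0,\dots,T-1\}$. Let $\mathcal E_B$ be the span of the vectors $(e^{2\pi iat/T})_{t\le T}$, $a\in B$, and let
$$\mathcal H_B=\{x\in\mathcal E_B:x_1=0\}.$$
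Denote the projectors onto $\mathcal E_B$ and $\mathcal H_B$ by $Q_B$ and $P_B$. Their difference has rank one. Define the noise level
$$\nu(d)=\Big[\frac{\|G\|}n\Big(\min\{d\|G\|,\operatorname{tr}G\}+\|G\|\log T\Big)\Big]^{1/2},$$
and let $\hat\nu(d)$ be the same expression computed from $\hat G$.

Under (a)–(d), each of the next three lemmas holds with probability at least $1-T^{-10}$. The exponent can be raised at the cost of the constants. The proofs are in the Appendix.

**Lemma 3.1.** *Let $X$ be a deterministic complex $T\times T$ matrix with $\|X\|\le1$ and rank at most $m$. For given integers $j,h$,*
$$\Big\|F_j'XF_h-\Big(\sum_{t-j=t'-h}X_{tt'}\Big)I_k\Big\|\le C\big(\sqrt{m\bar k}+\bar k\big).$$

**Lemma 3.2.** *For all $d$ with $\log T\le d\le m_0\mathcal S$,*
$$\nu(d)\le CsT\Big[\Big(\frac d{m_0\mathcal S}\Big)^{1/6}+T^{-1/3}\Big].$$

**Lemma 3.3.** *(i) $c\nu(d)\le\hat\nu(d)\le C\nu(d)$ for all $d$.*

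*(ii) Let $\hat Y^\circ$ be the matrix $\hat Y$ computed from a given set of $n'$ series. Let $B$ be a band, and let $\mathcal V\subset\mathcal H_B$ have dimension at most $2d$ and depend only on the factors and the other series. Then*
$$\|(\hat Y^\circ-Y)|_{\mathcal V}\|\le C\,\frac n{n'}\,\frac{|B|}T\,\nu(d).$$

Sections 4 and 5 use $O(T^3)$ instances of these lemmas. We work on the event that all of them hold, which has probability at least $1-T^{-2}$.

Apply Lemma 3.1 with $j=h$ to $Q_B$ and to $Q_B-P_B$. Together with (c), this gives, for every band with $|B|=m\ge\bar k$,
$$\|H|_{\mathcal E_B}\|\le Csm,\qquad\operatorname{tr}(H|_{\mathcal E_B})\le Cskm,\qquad\|H|_{\mathcal E_B\ominus\mathcal H_B}\|\le Cs\bar k.\tag{3.2}$$

## 4. Estimation of $k$

For $2\le m\le T$, let $\hat Y_m$ and $Y_m$ be the compressions of $\hat Y$ and $Y$ to $\mathcal H_{\{0,\dots,m-1\}}$. For a constant $A$, define
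$$t_m=A\,\frac mT\,\hat\nu(m),\qquad\hat k=\max_{2\le m\le T}\#\{i:\mu_i(\hat Y_m)>t_m\}.$$

**Theorem 4.1.** *Assume (a)–(d). There is $A_0=A_0(K)$ such that, for each $A\ge A_0$, the following holds with probability at least $1-T^{-2}$, for some $C_1=C_1(K,A)$. We have $\hat k\le k$. If $\mathcal S\ge C_1$ and $k\le T/C_1$, then $\hat k=k$.*

We first show that a band of width comparable to $m_0$ already carries $k$ large positive eigenvalues.

**Lemma 4.2.** *There is $C_0=C_0(K)\ge K$ with the following property. If $T\ge C_0\bar k$, then every band with $|B|=m\ge m_1:=\min\{T,\lceil C_0m_0\rceil\}$ satisfies*
$$\mu_k(Y|_{\mathcal H_B})\ge sm/4 .$$

*Proof.* For $0\le j\le p$ put
$$\gamma_j=\sum_{t-j=t'}(Q_B)_{tt'}=\Big(1-\frac jT\Big)\sum_{a\in B}e^{2\pi iaj/T}.$$
Then $\gamma_0=m$ and $|\gamma_j|\le\min\{m,T/(2j)\}$ for $1\le j\le p$. Let $h=\lceil p/K\rceil$. Either $m=T$ or $m\ge KT/p$, so $|\gamma_j|\le m/2$ for $h\le j\le p$. Replacing $Q_B$ by $P_B$ changes each $\gamma_j$ by at most 1.

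Take a unit vector $u\in\mathbb C^k$ and put $x=P_BF_0u$. Since $m\ge C_0\bar k$, Lemma 3.1 gives
$$\|F_j'x-\gamma_ju\|\le CC_0^{-1/2}m .$$
Now use $\Sigma_0=\sum_{j\ge1}D_j$ and $\sum_{j\ge h}D_j=\Sigma_{h-1}\ge sI$. For $C_0$ large,
$$x^*Yx\ge\sum_{j=1}^p(m^2-|\gamma_j|^2)\,u^*D_ju-CC_0^{-1/2}sm^2\ge\Big(\frac34-CC_0^{-1/2}\Big)sm^2\ge\frac{sm^2}2 .$$
Also $\|x\|^2=u^*F_0'x\le2m$. Thus $u\mapsto x$ is injective, and the Rayleigh quotient is at least $sm/4$ on its $k$-dimensional range. ∎

*Proof of Theorem 4.1.* By Lemma 3.3, $\|\hat Y_m-Y_m\|\le t_m$ for all $m$ if $A_0$ is large. By (3.1), $Y_m$ has at most $k$ positive eigenvalues. Weyl's inequality gives $\hat k\le k$.

If $C_1$ is large, Lemmas 3.2 and 3.3 give
$$t_{m_1}\le CAsm_1\big[(2C_0/\mathcal S)^{1/6}+T^{-1/3}\big]\le sm_1/16 .\tag{4.1}$$
By Lemma 4.2, $\mu_k(\hat Y_{m_1})\ge sm_1/4-t_{m_1}>t_{m_1}$. Hence $\hat k\ge k$. ∎

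**Remark 4.1.** No bandwidth has to be chosen, because no bandwidth leads to overestimation. By the Borel–Cantelli lemma, $\hat k$ is strongly consistent.

**Remark 4.2.** For weak factors with $\bar kp\le T$ and $\sigma^2\ge\bar kps$, the condition on $\mathcal S$ reads $ns/\sigma^2\ge C\sqrt{n/(Tp)}$. Here $ns$ is the order of the squared length of a loading vector. The first step of Bai et al. (2015) needs the eigenvalues of the Gram matrix of the loadings to exceed $\sigma^2\sqrt{n/T}$. For long lags our requirement is smaller by a factor of order $\sqrt p$.

## 5. Estimation of $q$ and of the factors

A narrow band suffices for $k$. For the lag and the factor paths we estimate $Y$ on the whole space, where $\hat Y$ itself may be dominated by noise. We merge bands in pairs and reduce the dimension after each merge. Let $\ell=\lceil\log_2T\rceil$.

*Step 1.* Put
$$\hat s=\max_{\hat k+\log T\le m\le T}\frac{\mu_1(\hat Y_m)-t_m}m .$$
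Let $J$ be the smallest integer in $[0,\ell]$ for which $d=\lceil T/2^J\rceil$ satisfies $\hat\nu(d)\le\hat sT\ell^{-3}$.

*Step 2.* Form $\ell+1$ disjoint groups of $\lfloor n/(\ell+1)\rfloor$ series. Let $\hat Y^{(0)},\dots,\hat Y^{(\ell)}$ be their displacement matrices. Start from the band $\{0,\dots,T-1\}$ at level 0, and halve each band as evenly as possible down to level $J$. At level $J$ put $\mathcal V_B=\mathcal H_B$.

For a band $B$ at level $r<J$ with halves $B_1,B_2$, put $\mathcal W_B=\mathcal V_{B_1}\oplus\mathcal V_{B_2}$. Let $\mathcal V_B$ be spanned by the $d$ eigenvectors of $\hat Y^{(r)}|_{\mathcal W_B}$ whose eigenvalues are largest in modulus, or by all of them if there are fewer. Let $P$ be the projector onto the space obtained at level 0, and set $\tilde Y=\operatorname{Re}(P\hat Y^{(\ell)}P)$, with the real part taken entrywise.

*Step 3.* Let $\hat P$ project onto the eigenvectors of the $\hat k$ largest eigenvalues of $\tilde Y$. Let $L$ be the lag matrix, with $(Lx)_1=0$ and $(Lx)_t=x_{t-1}$ for $t\ge2$. Define
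$$\hat q+1=\max\big\{1\le h\le T/2:\ \|\hat P(L^h)'\tilde YL^h\hat P\|>\hat sT\ell^{-1/4}\big\}.$$
If a step is undefined, the output is arbitrary.

**Theorem 5.1.** *Assume (a)–(d), $k\le T/\log^2T$ and $\mathcal S\ge\log^{21}T$, and fix $A\ge A_0$. Let $P_F$ be the projector onto the column space of $F_0$. With probability at least $1-T^{-2}$,*
$$\hat k=k\qquad\text{and}\qquad\|\hat P-P_F\|\le C/\sqrt{\log T}.$$
*If also $\|\Sigma_q\|\ge s/K$, then $\hat q=q$ on the same event.*

Step 2 might seem to risk discarding a direction in which $Y_+$ and $Y_-$ are both large and cancel. The next lemma, proved in the Appendix, excludes this.

**Lemma 5.2.** *Let $X=X_+-X_-$ with $X_\pm\ge0$, $\operatorname{rank}X_+\le k$ and $\mu_k(X)\ge\mu>0$. If $x$ is a unit vector with $\|Xx\|\le\delta\le\mu$, then*
$$x^*(X_++X_-)x\le13\,\delta\|X_+\|/\mu .$$

*Proof of Theorem 5.1.* Theorem 4.1 gives $\hat k=k$. For $m\ge\bar k$, we have $\mu_1(\hat Y_m)-t_m\le\mu_1(Y_m)\le Csm$ by (3.2). Lemma 4.2 and (4.1) give a matching lower bound at $m=m_1$. Hence $s/8\le\hat s\le Cs$.

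Let $d^*$ be the smallest number of the form $\lceil T/2^j\rceil$ that is at least $\min\{T,\ell^2m_0\}$. Then $d^*\le2\ell^2m_0$, so Lemmas 3.2 and 3.3 give $\hat\nu(d^*)\le CsT\ell^{-19/6}$. Thus $d^*$ passes the test of Step 1. Consequently
$$d\ge\min\{T,\ell^2m_0\},\qquad\bar k/d\le C\ell^{-2},\qquad\nu(d)\le CsT\ell^{-3}.\tag{5.1}$$

For each fixed value of $J$, the space $\mathcal W_B\subset\mathcal H_B$ at level $r$ is built without group $r$. Apply Lemma 3.3(ii) to all values of $J$ and all bands of the tree. For the selected value, (5.1) gives
$$\|(\hat Y^{(r)}-Y)|_{\mathcal W_B}\|\le Cs|B|\ell^{-2},\qquad\|P(\hat Y^{(\ell)}-Y)P\|\le CsT\ell^{-2}.\tag{5.2}$$

Put $\epsilon_B=\|H|_{\mathcal E_B\ominus\mathcal V_B}\|$. We claim that, at level $r$,
$$\epsilon_B\le C_*(J-r+1)\,s|B|\ell^{-2}\tag{5.3}$$
for a constant $C_*$. At level $J$ this follows from (3.2) and (5.1).

Suppose that (5.3) holds for the halves of $B$. Write $m=|B|$ and $\mathcal W=\mathcal W_B$, and note that $m\ge m_1$. By (2.1), $\|H|_{\mathcal E_B\ominus\mathcal W}\|\le C_*sm/\ell$. Apply (2.2) to $Y_+$ and $Y_-$, and use (3.2) and Lemma 4.2. This gives
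$$\mu_k(Y|_{\mathcal W})\ge sm/4-Csm\sqrt{C_*/\ell}\ge sm/8 .$$

The singular values of $Y|_{\mathcal W}$ sum to at most $\operatorname{tr}(H|_{\mathcal W})\le Cskm$. So the $(d+1)$st of them is at most $Csm\ell^{-2}$. By (5.2), every unit vector $x\in\mathcal W\ominus\mathcal V_B$ therefore satisfies $\|(Y|_{\mathcal W})x\|\le Csm\ell^{-2}$. Lemma 5.2 now yields
$$\|H|_{\mathcal W\ominus\mathcal V_B}\|\le Csm\ell^{-2},$$
with $C$ independent of $C_*$. By (2.1), $\epsilon_B\le\epsilon_{B_1}+\epsilon_{B_2}+Csm\ell^{-2}$. This proves (5.3).

At level 0, (5.3), (2.2) and (5.2) give
$$\|\tilde Y-Y\|\le CsT\ell^{-1/2}.\tag{5.4}$$
Next, Lemma 3.1 gives, for $0\le j,h\le T/2$,
$$\|F_j\|^2\le CT,\qquad\|F_j'L^hF_0-(T-h)\delta_{jh}I\|\le CT/\ell .\tag{5.5}$$
The case $h=0$ shows that $\|Y_-P_F\|\le CsT/\ell$. Hence $\tilde Y$ is within $CsT\ell^{-1/2}$ of
$$Y_+-(I-P_F)Y_-(I-P_F).$$
This matrix commutes with $P_F$. It is at least $sT/2$ on the range of $P_F$ and nonpositive on the complement. The Davis–Kahan inequality gives $\|\hat P-P_F\|\le C\ell^{-1/2}$.

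Finally, put $D_h=0$ for $h>p$. By (5.4) and (5.5), uniformly in $1\le h\le T/2$,
$$\|\hat P(L^h)'\tilde YL^h\hat P\|=\frac{(T-h)^2}T\|D_h\|+O(sT\ell^{-1/2}).$$
For $h>p$ this is below the threshold of Step 3. For $h=p$ we have $D_p=\Sigma_q$, so the main term is at least $sT/(4K)$. Hence $\hat q=q$. ∎

## 6. A lower bound

Let $\mathbb P_\Sigma$ be the law of $R$ when the factors, loadings and noise are Gaussian, $\Omega=\sigma^2I$ and $\Sigma_0=\dots=\Sigma_q=\Sigma$. If $sI\le\Sigma\le2sI$, this model satisfies (a)–(c).

**Theorem 6.1.** *For each $\eta\in(0,1)$ there is $c_2=c_2(K,\eta)>0$ with the following property. Assume (d), $T^\eta\le k<T$ and*
$$\frac{nT^2s^2}{\sigma^4}\le c_2\Big(k+\frac Tp\Big).\tag{6.1}$$

*(i) There are diagonal matrices $\Sigma$ and $\tilde\Sigma$, of orders $k$ and $k+1$, with diagonal entries in $[s,2s]$, such that*
$$\sup_{\mathcal A}|\mathbb P_\Sigma(\mathcal A)-\mathbb P_{\tilde\Sigma}(\mathcal A)|\le1/T .$$

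*(ii) If $\Sigma=sI_k$, then every orthogonal projector $\hat P$ of rank $k$ computed from $R$ satisfies*
$$E\|\hat PF_0\|_F^2\le C\sqrt{k/T}\;E\|F_0\|_F^2 .$$

We first set up the proof. By scaling, take $s=1$. Put $N=T+q$, and let $Z$ now denote the cyclic shift of order $N$. For strengths $s_l\ge0$, consider the circular model
$$R_{it}=\sum_l\sqrt{s_l}\sum_{j=0}^qz_{ijl}\,g_l(t-j)+\sigma\varepsilon_{it},\qquad t\in\mathbb Z_N ,$$
in which all $z_{ijl}$, $g_l(t)$ and $\varepsilon_{it}$ are independent $N(0,1)$. Its columns $1,\dots,T$ have the law $\mathbb P_{\operatorname{diag}(s_l)}$. So it suffices to prove the theorem when all $N$ columns are observed.

For $\xi\in\mathbb R^{n\times N}$ put
$$M=M(\xi)=\sum_{j=0}^qZ^j\xi'\xi Z^{-j}\ge0 .$$
Let $R^{(l)}$ be the contribution of factor $l$. Integrating first over $z$ and then over $g_l$ gives
$$Ee^{i\langle\xi,R^{(l)}\rangle}=\det(I+s_lM)^{-1/2},\qquad E\big[g_lg_l'e^{i\langle\xi,R^{(l)}\rangle}\big]=(I+s_lM)^{-1}\,Ee^{i\langle\xi,R^{(l)}\rangle}.\tag{6.2}$$

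Put $d=\lfloor\frac14\log k\rfloor$ and $\rho=\frac12e^{-16/\eta}$, so that $(2\rho)^{d+1}\le T^{-4}$. We need two lemmas, both proved in the Appendix. The first switches on an extra factor without changing the first $d$ power sums of the strengths.

**Lemma 6.2.** *There is a smooth path $(s_0(\theta),\dots,s_k(\theta))$, $0\le\theta\le1$, with $s_0(\theta)=\theta$ and all other coordinates in $[1,2]$. At least $k/2$ coordinates are identically 1, and*
$$\sum_l\dot s_ls_l^r=0\quad(0\le r<d),\qquad\sum_l|\dot s_l|\le k .$$

The second lemma is the main step. It shows that multiplying the characteristic function by $M^r$ gives the Fourier transform of a measure whose mass is exponentially small in $r$.

**Lemma 6.3.** *Assume the hypotheses of Theorem 6.1, with $c_2$ small. Let $\mathcal I$ be a set of $k_0\ge k/2$ factors of strength 1, and put $R^\circ=\sigma\varepsilon+\sum_{l\in\mathcal I}R^{(l)}$. For $1\le r\le\log T$ there is a complex $N\times N$ matrix $U_r$, depending only on $\varepsilon$ and $(g_l)_{l\in\mathcal I}$, such that*
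$$E\big[U_re^{i\langle\xi,R^\circ\rangle}\big]=M(\xi)^r\,Ee^{i\langle\xi,R^\circ\rangle}\ \text{ for all }\xi,\qquad E\|U_r\|_F^2\le2N\rho^{2r}.$$

*Proof of Theorem 6.1.* (i) Let $R(\theta)$ be the data along the path of Lemma 6.2, with characteristic function $\varphi_\theta$. The endpoints have $k$ and $k+1$ factors. Let $\mathcal I$ consist of the coordinates that are identically 1. We have
$$M(I+yM)^{-1}=\sum_{r<d}(-y)^rM^{r+1}+(-y)^dM^{d+1}(I+yM)^{-1}.$$
By Lemma 6.2, the polynomial part cancels when we differentiate. Thus
$$\partial_\theta\varphi_\theta=-\frac{\varphi_\theta}2\sum_l\dot s_l\operatorname{tr}M(I+s_lM)^{-1}=-\frac{\varphi_\theta}2\sum_{l\notin\mathcal I}\dot s_l(-s_l)^d\operatorname{tr}M^{d+1}(I+s_lM)^{-1}.$$
By independence, (6.2) and Lemma 6.3, the right side equals $E[V_\theta e^{i\langle\xi,R(\theta)\rangle}]$, where
$$V_\theta=-\frac12\sum_{l\notin\mathcal I}\dot s_l(-s_l)^d\,g_l'U_{d+1}g_l .$$
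A finite complex measure is determined by its Fourier transform. Hence, for every Borel set $\mathcal A$,
$$P(R(1)\in\mathcal A)-P(R(0)\in\mathcal A)=\int_0^1E\big[V_\theta1_{\{R(\theta)\in\mathcal A\}}\big]\,d\theta .$$
The claim follows from
$$E|V_\theta|\le k\,2^d\,N\sqrt{2N}\,\rho^{d+1}\le CT^{-3/2}.$$

(ii) Fix $l$, and let $\mathcal I$ contain all the other factors. Expanding $(I+M)^{-1}-I$ in the same way shows that $g_lg_l'-I$ and
$$V=\sum_{r=1}^d(-1)^rU_r+(-1)^{d+1}U_{d+1}g_lg_l'$$
have the same integral against every $e^{i\langle\xi,R\rangle}$. So they have the same conditional expectation given $R$. Lemma 6.3 gives $E\|V\|_F^2\le CT$. Extend $\hat P$ by zeros to order $N$. Then
$$Eg_l'\hat Pg_l=k+E\operatorname{tr}\hat PV\le k+C\sqrt{kT}.$$
Sum over $l$ and divide by $E\|F_0\|_F^2=kT$. ∎

**Remark 6.1.** If $\sigma^2\ge kps/K$ and $k\ge T^\eta$, then (6.1) holds whenever $\mathcal S$ is below a small constant. In this range the condition on $\mathcal S$ in Theorem 4.1 is optimal up to a constant factor.

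## 7. Pervasive factors

Call a model satisfying (a)–(d) *pervasive* if $\sigma^2\le Kkps$. The factors then explain at least a fixed share of the variance.

**Corollary 7.1.** *Put $\chi=k^3(q+1)^2/(nT^2)$, and take $A=A_0$.*

*(i) If $\max\{\chi,k/T\}\le c$, then $P(\hat k=k)\ge1-T^{-2}$ in every pervasive model.*

*(ii) If $\max\{\chi,k/T\}\le\log^{-22}T$, then the conclusions of Theorem 5.1 hold in every pervasive model.*

*(iii) If $\chi\ge C$ and $k<T$, then there are two pervasive models, with the same lag $q$ and with $k$ and $k+1$ factors, such that every estimator of the number of factors errs with probability at least $\frac12-\frac1T$ under one of them.*

*Proof.* Put $y=\bar k^3p^2/(nT^2)$, so that $y\le8\chi+C\log^3T/T$. In a pervasive model $v\le C\bar kps$. Therefore
$$\frac1{\mathcal S}\le C\Big(y+\sqrt{y\bar k/n}\Big)\le C\Big(\max\{\chi,k/T\}+\frac{\log^3T}T\Big).$$
Theorems 4.1 and 5.1 give (i) and (ii).

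For (iii), take $\sigma^2=kps$. Then $nT^2s^2/\sigma^4=k/\chi$, so (6.1) holds for large $C$. Also $k^3\ge\chi n\ge T$. Apply Theorem 6.1 with $\eta=1/3$. ∎

Under (c), the variance of the loadings jumps from zero to $\Sigma_0$ at lag zero; that is, the factors act on impact. Without such a jump the range $kp\gg T$ can be lost, even at a polynomially large signal-to-noise ratio.

**Proposition 7.2.** *Fix $\eta\in(0,1)$ and a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$. Assume (d), $k<T$, $kp\ge T^{1+\eta}$ and $ns^2/\sigma^4\le T^K$. Then the conclusions of Theorem 6.1 hold for the Gaussian models with $\Sigma_j=\psi(j/p)\Sigma$.*

The proof is at the end of the Appendix.

**Remark 7.1.** The constants in the boundary are not identified, and the logarithmic powers in Theorem 5.1 have not been optimized. The lower bound concerns $k$, hence the pair $(k,q)$, and the factor paths. It does not exclude estimating $q$ alone beyond the boundary. Part (i) of Theorem 6.1 also uses the fact that the factors may have unequal, unknown strengths.

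## Appendix A. Some proofs

### A.1 Proof of Lemma 3.1

Let $u,w\in\mathbb R^k$ be unit vectors. Then
$$u'F_j'XF_hw=\sum_{t,t'}X_{tt'}(u'f_{t-j})(w'f_{t'-h})$$
is a quadratic form in the coordinates of the factors. Its matrix has operator norm at most 1 and Frobenius norm at most $\sqrt m$. Its mean is $u'w\sum_{t-j=t'-h}X_{tt'}$.

Apply Lemma 2.1 to the real and imaginary parts, with $y=C(\sqrt{m\bar k}+\bar k)$. Then take a union bound over $u,w$ in a $1/4$-net of the sphere with at most $9^k$ points. ∎

### A.2 Proof of Lemma 3.2

We first show that
$$\|G\|\le C(v+sT),\qquad\operatorname{tr}G\le CTv.\tag{A.1}$$
The trace bound follows from $\|F_j\|^2\le CT$ and $\|\Sigma_j\|\le Ks$.

For the norm, put $F=(f_{1-T},\dots,f_T)'$, and let $Z$ be the cyclic shift of order $2T$. Put $b=\lfloor T/p\rfloor$ and
$$w_j=\Big|\frac1b\sum_{a=0}^{b-1}e^{\pi iaj/T}\Big|^2,\qquad X=\sum_{j=0}^{2T-1}w_jZ^{-j}FF'Z^j .$$
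Then $\sum_jw_j=2T/b$, and $w_j\ge4/\pi^2$ for $0\le j\le p$. The matrix $\sum_{j\le q}F_jF_j'$ is a principal submatrix of $\sum_{j\le q}Z^{-j}FF'Z^j$. So its norm is at most $(\pi^2/4)\|X\|$.

In the Fourier basis, the entries of $X$ vanish at cyclic distance at least $b$ from the diagonal. Cut the frequencies into arcs of lengths between $b$ and $2b$. Then $X$ is cyclically block tridiagonal. The projector $Q$ of an arc commutes with $Z$. By Lemma 3.1, with $2T$ in place of $T$, the corresponding diagonal block has norm at most
$$(2T/b)\|QF\|^2\le C(T/b)(b+\bar k)\le C(T+p\bar k).$$
Since $X\ge0$, the same bound holds for the other blocks. Now (2.3) gives (A.1).

Put $\beta=v/(sT)$, so that $\beta^2d/n=d/(m_0\mathcal S)\le1$. If $\beta\ge1$, then (A.1) gives $\nu(d)^2\le C(sT)^2\beta^2d/n$. If $\beta<1$, then (A.1) and $T\le Kn$ give
$$\frac{\nu(d)^2}{(sT)^2}\le C\Big(\min\Big\{\frac dn,\beta\Big\}+\frac{\log T}n\Big)\le C\Big(\Big(\frac{\beta^2d}n\Big)^{1/3}+\frac{\log T}T\Big).$$
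Both bounds imply the lemma. ∎

### A.3 Proof of Lemma 3.3

Condition on the factors, and use Lemma 2.2 with $y$ a large multiple of $\log T$.

(i) On the whole space the lemma gives $\|\hat G\|\le C\|G\|$, because $T\le Kn$. On the top eigenvector of $G$ it gives $\|\hat G\|\ge\|G\|/2$. On each coordinate it gives $G_{tt}/2\le\hat G_{tt}\le2G_{tt}$, so the traces are also comparable.

(ii) Condition on the other series as well. Let $\hat G^\circ$ be the Gram matrix of the $n'$ series, and put $X=\hat G^\circ-G$. Let $\mathcal U$ be spanned by the real and imaginary parts of the vectors in $\mathcal V+Z\mathcal V$. Its dimension is at most $8d$. Since $\nu(d)\le C\|G\|$, Lemma 2.2 gives
$$\|X|_{\mathcal U}\|\le C(n/n')\nu(d).$$

There is a scalar $z$ of modulus 1 such that $\tilde Z=zZ$ satisfies $\|(\tilde Z-I)x\|\le2\pi|B|\|x\|/T$ on $\mathcal E_B$. For $x,y\in\mathcal V$, (3.1) gives
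$$x^*(\hat Y^\circ-Y)y=x^*Xy-(\tilde Zx)^*X\tilde Zy=(x-\tilde Zx)^*Xy+(\tilde Zx)^*X(y-\tilde Zy).$$
All vectors on the right lie in the complexification of $\mathcal U$. The claim follows. ∎

### A.4 Proof of Lemma 5.2

Let $\mathcal U$ be spanned by the top $k$ eigenvectors of $X$. Since $X_+\ge X$, the matrix $X_+^{1/2}$ is injective on $\mathcal U$. Its rank is at most $k$, so it maps $\mathcal U$ onto its whole range. Choose $y\in\mathcal U$ with $X_+^{1/2}y=X_+^{1/2}x$. Then
$$0\ge(y-x)^*X(y-x)\ge\mu\|y\|^2-2\delta\|y\|-\delta\ge\frac\mu2\|y\|^2-3\delta .$$
Hence $x^*X_+x=y^*X_+y\le6\delta\|X_+\|/\mu$. To finish, use $x^*X_-x\le x^*X_+x+\delta$ and $\|X_+\|\ge\mu$. ∎

### A.5 Proof of Lemma 6.2

Among the coordinates $1,\dots,k$, form $d$ groups of size $w=\lfloor k/(2d)\rfloor$, and set the others equal to 1. Give group $a$ the common value $y_a(\theta)$, where
$$w\dot y_a=-L_a,\qquad L_a=\prod_{b\ne a}\frac{\theta-y_b}{y_a-y_b},\qquad y_a(0)=1+\frac{a-1/2}d .$$
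As long as every $y_a$ is within $1/(4d)$ of its initial value, we have $y_a\in[1,2]$ and $|y_a-y_b|\ge|a-b|/(2d)$. Therefore
$$|L_a|\le\frac{(4d)^{d-1}}{(a-1)!\,(d-a)!}\le(8e)^d\le k^{4/5}.$$
Since $k^{4/5}/w<1/(4d)$ for large $k$, the solution exists and stays in this region on $[0,1]$.

Lagrange interpolation gives $\sum_aL_ay_a^r=\theta^r$ for $r<d$, which is the required identity. Finally, $\sum_l|\dot s_l|\le1+dk^{4/5}\le k$. ∎

### A.6 Proof of Lemma 6.3

Put $\Delta(\xi)=(I+M(\xi))^{-1}-I$. Let $\zeta$ ($n\times N$) and $W$ ($N\times N$) be independent matrices of i.i.d. standard circular complex Gaussians. Put
$$\Delta_c=\frac{W+W'}{\sqrt{2k_0}},\qquad M_c=M(\zeta/\sigma).$$
Here $M$ is extended as a polynomial, so no complex conjugation occurs.

**Step 1: representation of polynomials.** Let $\Phi(\xi,\Delta)$ be a complex polynomial in $\xi$ and a symmetric matrix $\Delta$, of degree at most $\sqrt{k_0}$ in $\Delta$. We claim that there is a function $U$ of $\varepsilon$ and $(g_l)_{l\in\mathcal I}$ with
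$$E\big[Ue^{i\langle\xi,R^\circ\rangle}\big]=\Phi(\xi,\Delta(\xi))\,Ee^{i\langle\xi,R^\circ\rangle},\qquad E|U|^2\le2E|\Phi(\zeta/\sigma,\Delta_c)|^2.\tag{A.2}$$

As coordinates $y_a(\Delta)$, take the entries $\Delta_{tt'}$ for $t<t'$ and the numbers $\Delta_{tt}/\sqrt2$. The variables $y_a(g_lg_l'-I)$ are centred and orthonormal. The variables $y_a(\Delta_c)$ are independent circular Gaussians of variance $1/k_0$.

Consider a monomial $\xi^\alpha y^\beta$, with multi-indices $\alpha,\beta$ and $y^\beta=y_{a_1}\cdots y_{a_b}$. Assign to it
$$U_{\alpha\beta}=\frac{\mathrm{He}_\alpha(\varepsilon)}{(i\sigma)^{|\alpha|}}\cdot\frac1{(k_0)_b}\sum_{\substack{l_1,\dots,l_b\in\mathcal I\\ \text{distinct}}}\ \prod_{h=1}^by_{a_h}(g_{l_h}g_{l_h}'-I),$$
where $\mathrm{He}_\alpha$ is the Hermite polynomial and $(k_0)_b=k_0(k_0-1)\cdots(k_0-b+1)$. Extend the assignment linearly. The first part of (A.2) follows from independence, (6.2) and
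$$E\big[\mathrm{He}_\alpha(\varepsilon)e^{i\sigma\langle\xi,\varepsilon\rangle}\big]=(i\sigma\xi)^\alpha\,Ee^{i\sigma\langle\xi,\varepsilon\rangle}.$$

The $U_{\alpha\beta}$ are orthogonal, with squared norms $\sigma^{-2|\alpha|}\alpha!\,\beta!/(k_0)_b$. The monomials evaluated at $(\zeta/\sigma,\Delta_c)$ are also orthogonal, with squared norms $\sigma^{-2|\alpha|}\alpha!\,\beta!/k_0^b$. Since $(k_0)_b/k_0^b\ge1-b^2/(2k_0)\ge1/2$, the second part of (A.2) follows.

Write $\|X\|_{(w)}=(E\|X\|^w)^{1/w}$. It now suffices to find a matrix polynomial $\Theta(\xi,\Delta)$, of degree $O(\log T)$ in $\Delta$, such that
$$\Theta(\xi,\Delta(\xi))=M(\xi),\qquad\|\Theta(\zeta/\sigma,\Delta_c)\|_{(2r)}\le\rho.\tag{A.3}$$
Indeed, $\Theta^r$ has degree $O(\log^2T)\le\sqrt{k_0}$ in $\Delta$. We obtain $U_r$ by applying (A.2) to its entries and using $\|\Theta^r\|_F^2\le N\|\Theta\|^{2r}$.

**Step 2: the size of $M_c$.** Let $1\le w\le4\log T$. For any seminorm $\mathcal N$ on complex $N\times N$ matrices,
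$$\|\mathcal N(\zeta'\zeta)\|_{L^w}\le C\sqrt n\,\|\mathcal N(W)\|_{L^w}.\tag{A.4}$$
To see this, write $\zeta=(X_1+iX_2)/\sqrt2$ and $X_\pm=(X_1\pm X_2)/\sqrt2$. Then
$$2\zeta'\zeta=X_+'X_-+X_-'X_++iX_1'X_2+iX_2'X_1 ,$$
and each product has the law of $X_1'X_2$. Given $X_1$, the columns of $X_1'X_2$ are independent Gaussians with covariance at most $\|X_1\|^2I$. Adding a conditionally independent centred Gaussian matrix therefore produces the law of $\sqrt2\|X_1\|W$. Jensen's inequality and $\|X_1\|_{(w)}\le C\sqrt n$ give (A.4).

In the Fourier basis, the map $X\mapsto\sum_jZ^jXZ^{-j}$ multiplies entry $(a,b)$ by $\kappa(a-b)$, where $\kappa(x)=\sum_{j=0}^qe^{2\pi ijx/N}$. With $|x|$ the cyclic distance to 0,
$$|\kappa(x)|\le\min\Big\{p,\frac N{2|x|}\Big\},\qquad\sum_x|\kappa(x)|^2=Np .$$
The law of $W$ is unitarily invariant. Put $m_*=nT^2/\sigma^4$. Then (A.4) and Lemma 2.3 give
$$\|M_c\|_{(w)}\le C\sqrt{m_*p/T}\,\Big(1+\sqrt{p\log T/T}\Big).\tag{A.5}$$

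If $k\le T/p$, then $m_*\le2c_2T/p$ and $p\log T\le T$. The right side of (A.5) is at most $C\sqrt{c_2}$, so $\Theta=M$ satisfies (A.3).

From now on let $k>T/p$, so that $m_*\le2c_2k$. Put $\delta=c_2^{1/4}$ and $m=\lceil\delta^2k\rceil$. Cut the frequencies into arcs of lengths between $m$ and $2m$. Let $\Pi$ be the linear map that keeps the blocks belonging to equal or cyclically adjacent arcs and sets the others to zero. Put $M^\perp=M-\Pi M$.

Every entry retained in $M^\perp$ has $|a-b|\ge m$, and $\sum_{|x|\ge m}|\kappa(x)|^2\le CN^2/m$. So (A.4), Lemma 2.3 and (A.5) give
$$\|M_c^\perp\|_{(w)}\le C\sqrt{m_*/m}\le C\delta,\qquad\|M_c\|_{(w)}\le T^{K+2}.\tag{A.6}$$

**Step 3: removal of the part near the diagonal.** The part $\Pi M_c$ may be large. We eliminate it with the identity $(I+M)\Delta(\xi)=-M$. Define polynomials in $(\xi,\Delta)$ by
$$B_0=\Pi M,\qquad B_{j+1}=-\Pi\big[(I+M^\perp+B_j)\Delta\big].$$
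Put $J=\lceil(K+2)\log T\rceil$ and $\Theta=M^\perp+B_J$. At $\Delta=\Delta(\xi)$, induction gives $B_j=\Pi M$ for all $j$. This is the first part of (A.3).

Now evaluate at $(\zeta/\sigma,\Delta_c)$. Let $|X|_*$ be the largest norm of a block of $X$. For deterministic $X$, each block of $XW$ or $XW'$ has norm at most $\|X\|$ times that of a standard complex Gaussian matrix with at most $2m$ rows and columns. There are at most $N^2$ blocks, and $N^{2/m}\le2$. Hence Lemma 2.3 gives
$$\big\||X\Delta_c|_*\big\|_{L^m}\le C\|X\|\sqrt{m/k}\le C\delta\|X\|.\tag{A.7}$$

Put $a_*=|(I+M_c^\perp)\Delta_c|_*$ and $b_*=3|\Delta_c|_*$. Each $B_j$ is cyclically block tridiagonal, so $|B_{j+1}|_*\le a_*+b_*|B_j|_*$. Therefore
$$|B_J|_*\le a_*\sum_{j<J}b_*^j+b_*^J\|M_c\| .$$
For large $T$ we have $4rJ\le m$. By (A.6), (A.7) and the independence of $\zeta$ and $W$,
$$\|a_*\|_{L^{4r}}\le C\delta,\qquad\|b_*^j\|_{L^{4r}}\le(C\delta)^j\quad(j\le J).$$
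Choose $c_2$ so small that $C\delta\le e^{-2}$. The Cauchy–Schwarz inequality, (2.3) and (A.6) then give
$$\|\Theta(\zeta/\sigma,\Delta_c)\|_{(2r)}\le C\delta+3e^{-2J}T^{K+2}\le C\delta+3/T .$$
The constant $C$ does not depend on $c_2$. So the right side is at most $\rho$ if $c_2$ is small and $T$ is large. This proves (A.3) and the lemma. ∎

### A.7 Proof of Proposition 7.2

Scale so that $s=1$, and note that $k\ge T^\eta$. Section 6 applies with
$$M(\xi)=\sum_j\psi(j/p)Z^j\xi'\xi Z^{-j},$$
so only Lemma 6.3 has to be checked. The multiplier is now $\kappa(x)=\sum_j\psi(j/p)e^{2\pi ijx/N}$. We have $|\kappa(x)|\le p$, and repeated summation by parts gives
$$|\kappa(x)|\le C_{\psi,b}\,p\Big(\frac N{p|x|}\Big)^b\qquad\text{for every integer }b\ge1 .$$
Take $\delta$, $m$ and $\Pi$ as in A.6. For $|x|\ge m$ we have $N/(p|x|)\le2\delta^{-2}T^{-\eta}$. With $b$ large, (A.4) and Lemma 2.3 give $\|M_c^\perp\|_{(w)}\le\delta$ and $\|M_c\|_{(w)}\le T^{K+2}$. These are the only bounds on $M_c$ used in Step 3. ∎
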